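# On the price of a misspecified error density in maximum likelihood deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-sample limit of the nonparametric maximum likelihood estimator of a compactly supported distribution on the line when the scale of the error density is wrong by a small fraction δ. Loss is measured in the bounded Lipschitz distance. We treat a class of analytic error densities containing the logistic, hyperbolic secant and Cauchy densities and Student's densities with odd degrees of freedom. If the assumed scale is too large, the worst-case loss has exact order 1/log(1/δ). For the densities just named, this order holds at every signal with an absolutely continuous part. Within the class, a scale that is too small costs O(δ log(1/δ)) if the error law is self-decomposable, and otherwise again 1/log(1/δ) in the worst case. For normal errors the two worst-case orders are 1/log(1/δ) and √δ. In the logarithmic cases information is lost: two smooth densities, a power of 1/log(1/δ) apart, can have limits that coincide on any prescribed bounded interval.

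## 1 Introduction

In deconvolution one observes independent copies $Y_1,\dots,Y_n$ of
$$Y=X+\varepsilon ,$$
where the signal $X$ and the error $\varepsilon$ are independent, and wants to estimate the law $\mu$ of $X$. The classical theory (Carroll and Hall (1988), Fan (1991)) takes the error density to be known. Meister (2004) found the limiting risk of kernel estimators built from a wrong error density and showed that it may be infinite. He concluded that supersmooth error densities are the dangerous ones, and that a normal variance is better understated than overstated. Delaigle (2008) gives related arguments for assuming Laplace errors.

Those results concern estimators that divide by a Fourier transform. The other standard method is the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956). It always returns a probability measure, so one might expect a misspecification of size $\delta$ to cost it only a power of $\delta$. We show that this is false for the usual analytic error densities, and we find the true order.

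Consider logistic errors and any compactly supported signal density. If the assumed scale is too small by the fraction $\delta$, the limiting loss is $O(\delta\log(1/\delta))$. If it is too large by the same fraction, the limiting loss has exact order $1/\log(1/\delta)$. Behind this lies a general principle. Under conditions (A1), (A2), (B1) and (B2) below, the worst-case loss is logarithmic unless the misspecification amounts, to first order, to adding independent noise.

Under misspecification, likelihood methods converge to a Kullback–Leibler projection (Patilea (2001), Kleijn and van der Vaart (2006)). In the normal case it is known from rate–distortion theory that this projection is discrete unless it fits exactly (Rose (1994)). Inversion inequalities such as those of Nguyen (2013) bound its distance from $\mu$ from above, but do not say whether it really is that far away. Ho, Nguyen and Ritov (2020) and Serov, Balanov and Bendory (2026) study wrong kernels in finite mixtures. Kim and Sen (2026) show that a slightly overstated normal scale can spoil the rate for the density of $Y$. We know of no earlier determination of the orders given here.

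Several tools are borrowed. Atoms are counted as zeros of a holomorphic function, as in Dytso et al. (2020) and Polyanskiy and Wu (2020). For normal errors we use the pseudo-moments of Lindsay (1989) and moment comparisons in the manner of Wu and Yang (2020). The use of the Borsuk–Ulam theorem comes from nonlinear approximation (DeVore, Howard and Micchelli (1989)).

Section 2 states the main results. Section 3 relates their hypothesis to the Lévy–Khintchine formula. Section 4 treats scale families and examples, section 5 draws practical conclusions, and section 6 contains the proofs.

## 2 Asymptotic behaviour

Let $g$ be the assumed error density and $g_\delta$, for small $\delta>0$, the true one. The signal law $\mu$ has compact support, and $\mathcal P_A$ is the set of probability measures on $[-A,A]$, where $A\ge1$. We write $\psi_\mu(t)=\int e^{itx}d\mu(x)$, and likewise for functions. The observations have density $h=\mu*g_\delta$. The NPMLE is any measurable choice of
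$$\hat\mu_n\in\arg\max_\nu\ \sum_{j=1}^n\log(\nu*g)(Y_j),$$
where $\nu$ ranges over all probability measures on $\mathbb R$. The loss is
$$d(\nu,\mu)=\sup\Big\{\Big|\int\varphi\,d(\nu-\mu)\Big|:\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\}.$$
Lower bounds for $d$ also hold for the Wasserstein distance. As in Meister (2004), $n$ tends to infinity with the misspecification fixed. We then let $\delta\downarrow0$. Constants $c,C$ may change from line to line and never depend on $\delta$, and $\asymp$ means equality up to such constants.

Throughout, $g$ is even, positive and continuous, vanishes at infinity, and $\psi_g$ has no zeros. We also assume $g_\delta>0$ and $\int h|\log g|<\infty$. The first two lemmas are standard.

**Lemma 1** *The functional $\nu\mapsto\int h\log(\nu*g)$ has a unique maximizer $\mu_\delta$, and $E\,d(\hat\mu_n,\mu)\to d(\mu_\delta,\mu)$ as $n\to\infty$. With $p=\mu_\delta*g$, the function*
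$$u(x)=1-\int g(y-x)\frac{h(y)}{p(y)}\,dy \tag{2.1}$$
*is nonnegative and vanishes $\mu_\delta$-almost everywhere.*

**Lemma 2** *If $\mathrm{KL}(g_\delta\|g)\le C\delta^2$, then for all $T\ge1$*
$$\sup_{\mu\in\mathcal P_A}d(\mu_\delta,\mu)\le C\Big(\frac1T+\frac{\delta}{\min_{|t|\le T}|\psi_g(t)|}\Big).$$

If $|\psi_g(t)|\ge c(1+|t|)^{-\alpha}$, this gives $O(\delta^{1/(1+\alpha)})$. For analytic densities it gives only a logarithmic bound. We consider the following class.

**(A1)** $\int g\log^2g<\infty$, and $g$ extends holomorphically to a strip $|\mathrm{Im}\,z|<a$, where for some integer $\gamma\ge1$
$$|g(y+iv)|\le C(a-|v|)^{-\gamma}g(y).$$

**(A2)** There are finite symmetric signed measures $\tau$ on $[-a,a]$ and $\kappa$ on $\mathbb R$ such that $|\kappa|*g\le Cg$ and
$$\frac1{\psi_g(t)}=\int_{[-a,a]}e^{tv}\,\tau(dv)+\psi_\kappa(t).$$

Condition (A2) is a complex inversion formula of the kind studied by Hirschman and Widder (1955), with a remainder. Let $\mathcal H$ be the Hilbert space with norm $(\int\varphi^2/g)^{1/2}$. The true densities are required to approach $g$ regularly.

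**(B1)** $(g_\delta-g)/\delta$ converges in $\mathcal H$ to some $\dot g$.

**(B2)** $|\psi_{g_\delta}(t)/\psi_g(t)-1|\le C\delta(1+|t|)$ for $|t|\le1/\delta$.

We call $\lambda=\psi_{\dot g}/\psi_g$ the *direction* of the misspecification. We call $\mu$ *exposed* if there is a nonnegative $q\in C_c^\infty(\mathbb R)$, with support disjoint from that of $\mu$, such that
$$\Lambda_\mu(q):=\frac1{2\pi}\int\psi_q(-t)\,\psi_\mu(t)\,\lambda(t)\,dt<0. \tag{2.2}$$
In words, deconvolving $h$ by $g$ would produce negative mass of order $\delta$ somewhere outside the support of $\mu$.

**Theorem 1** *Assume (A1), (A2), (B1) and (B2). Let $\mu$ be exposed, with support $S$.*

*(a) For every $R>0$ there are $C,\delta_0>0$ and a weak neighbourhood $\mathcal U$ of $\mu$ among the probability measures on $S$ with the following property. For $\mu'\in\mathcal U$ and $\delta\le\delta_0$, the support of $\mu'_\delta$ has at most $C\log(1/\delta)$ points in $[-R,R]$.*

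*(b) If $\mu$ has a nonzero absolutely continuous part, then*
$$\lim_{n\to\infty}E\,d(\hat\mu_n,\mu)\asymp\frac1{\log(1/\delta)}.$$

The normal density is not in this class. A wrong normal variance acts to first order as a differential operator, so it exposes no signal. Nevertheless the worst case has the same order.

**Theorem 2** *Let $g$ and $g_\delta$ be the $N(0,1)$ and $N(0,1-\delta)$ densities. Then*
$$\sup_{\mu\in\mathcal P_A}d(\mu_\delta,\mu)\asymp\frac1{\log(1/\delta)}.$$
*This order holds at every $\mu\in\mathcal P_A$ that has a nonzero absolutely continuous part and an atom isolated in its support.*

Here the upper bound also needs a new argument, since lemma 2 gives only $(\log(1/\delta))^{-1/2}$.

One might hope that $\mu_\delta$ is merely a coarse discretization of $\mu$, which smoothing would repair. The next theorem rules this out. Let $W^\beta$ be the $L_2$-Sobolev space on $\mathbb R$ of integer order $\beta\ge1$.

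**Theorem 3** *Let $f\in W^\beta$ be a compactly supported density and let $R,\epsilon>0$. Assume either the conditions of theorem 1 with $f$ exposed, or the model of theorem 2. For all small $\delta$ there are densities $f_+,f_-$, supported in an interval independent of $\delta$, such that*
$$\|f_\pm-f\|_{W^\beta}\le\epsilon,\qquad\|f_+-f_-\|_{L_2}\ge c\,(\log(1/\delta))^{-\beta},$$
*and the corresponding limits of the NPMLE coincide on $(-R,R)$.*

Thus any density computed from the restriction of $\mu_\delta$ to a fixed bounded interval has worst-case $L_2$ error at least $c(\log(1/\delta))^{-\beta}$ on this Sobolev ball.

The data contain far more information. By lemma 1 of Meister (2004), the mean integrated squared error of the sinc kernel estimator with a fixed cut-off $T$ tends to
$$\frac1{2\pi}\int_{|t|\le T}|\psi_f|^2\Big|\frac{\psi_{g_\delta}}{\psi_g}-1\Big|^2+\frac1{2\pi}\int_{|t|>T}|\psi_f|^2 .$$
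On the same ball this is $O(\delta^2)$ under (B2) with $T=1/\delta$, and $O(\delta)$ in the normal model with $T=\delta^{-1/2}$. These cut-offs require only the order of magnitude of $\delta$.

## 3 Direction $\lambda$

Under (B1) and (B2), the function $\lambda$ is continuous and Hermitian, with $\lambda(0)=0$ and $|\lambda(t)|\le C(1+|t|)$. It is called a *Lévy exponent* if $e^{s\lambda}$ is a characteristic function for every $s>0$. This property decides whether exposed signals exist.

**Lemma 3** *Assume (B1) and (B2).*

*(a) If $\lambda$ is a Lévy exponent, no $\mu$ is exposed.*

*(b) If $\lambda$ is not a Lévy exponent, every $\mu$ with support of sufficiently small diameter is exposed.*

*(c) If $-\lambda$ is a Lévy exponent with nonzero Lévy measure, every compactly supported $\mu$ is exposed.*

Under (A1) and (A2), theorem 1 and lemma 2 now yield two conclusions.

- Outside the cone of Lévy exponents, the worst-case loss over $\mathcal P_A$ has exact order $1/\log(1/\delta)$.
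- In case (c), the assumed error contains, to first order, a jump component that the true error lacks. The logarithmic loss then occurs at every compactly supported signal density, however smooth.

Part (a) alone does not guarantee stability, because terms of higher order in $\delta$ may matter. For scale families we obtain a complete dichotomy.

## 4 Selection of the scale

Put $g^{(s)}(y)=g(y/s)/s$. The density $g$ is *self-decomposable* if for every $s>1$ there is a probability measure $\rho_s$ with $g^{(s)}=g*\rho_s$. We add one regularity condition.

**(A3)** The map $s\mapsto g^{(s)}\in\mathcal H$ is differentiable at $s=1$, and $\psi_g$ is continuously differentiable on $\mathbb R\setminus\{0\}$ with $\psi_g'/\psi_g$ bounded.

**Theorem 4** *Assume (A1)–(A3), and put $D(\delta)=\sup_{\mu\in\mathcal P_A}d(\mu_\delta,\mu)$.*

*(a) Let the assumed scale be too large, $g_\delta=g^{(1-\delta)}$. Then $D(\delta)\asymp1/\log(1/\delta)$. If $g$ is self-decomposable, every compactly supported $\mu$ is exposed, and $d(\mu_\delta,\mu)\asymp1/\log(1/\delta)$ whenever $\mu$ has a nonzero absolutely continuous part.*

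*(b) Let the assumed scale be too small, $g_\delta=g^{(1+\delta)}$. If $g$ is self-decomposable, then $D(\delta)\le C\delta\log(1/\delta)$. Otherwise $D(\delta)\asymp1/\log(1/\delta)$.*

We now check the conditions in examples.

(a) *Logistic and hyperbolic secant densities.* Here $g(y)=1/(4\cosh^2(y/2))$ and $g(y)=1/(\pi\cosh y)$. The inequality $|\cosh(y+iv)|\ge\cosh y\cos v$ gives (A1) with $a=\pi$ and $a=\pi/2$. Condition (A2) holds with $\kappa=0$, since $1/\psi_g(t)$ equals $\frac1{2\pi}\int_{-\pi}^{\pi}e^{tv}dv$ and $\cosh(\pi t/2)$ respectively.

(b) *Cauchy density and Student densities with odd degrees of freedom.* Up to scale, $g(y)=c(1+y^2)^{-k-1}$ with an integer $k\ge0$. Since $|1+(y+iv)^2|\ge(1-|v|)(1+y^2)$, (A1) holds with $a=1$. Also $g*g\le Cg$. For $k=0$, (A2) is the identity $e^{|t|}=2\cosh t-e^{-|t|}$.

For $k\ge1$ we have $\psi_g(t)=e^{-|t|}\vartheta(|t|)$, where $\vartheta$ is a polynomial of degree $k$ with positive coefficients. Let $\tau_0$ be the exponential polynomial with Laplace transform $1/\vartheta$, and put $\tau(dv)=\tau_0(1-|v|)\,dv$. Then $\int_0^1e^{tv}\tau(dv)=e^t/\vartheta(t)-\varrho(t)$, where $\varrho$ is rational and vanishes at infinity. Hence, for large $|t|$,
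$$r(t):=\frac1{\psi_g(t)}-\int_{-1}^1e^{tv}\tau(dv)=\varrho(t)+\varrho(-t)-\frac{e^{-|t|}}{\vartheta(-|t|)}.$$
So $r$ is smooth on each closed half-line and integrable there with all its derivatives. It is $C^{2k}$ on $\mathbb R$ because $\psi_g$ is. Integrating by parts $2k+2$ times shows that $r=\psi_\kappa$ for a function $\kappa$ with $|\kappa|\le Cg$. This gives (A2).

(c) *A Cauchy scale mixture.* Let $c_b$ be the Cauchy density of scale $b>2$, and let $g=\frac23c_1+\frac13c_b$. Condition (A1) holds with $a=1$. Condition (A2) follows from $c_v*g\le(1+v)g$ and
$$\frac1{\psi_g(t)}=\frac32\sum_{j\ge0}\Big(-\frac12\Big)^je^{(1-j(b-1))|t|}.$$

In all these examples $\psi_g'/\psi_g$ is bounded. Near $s=1$, $|\partial_sg^{(s)}(y)|$ is at most $C(1+|y|)e^{C|s-1||y|}g(y)$ in (a), and at most $Cg(y)$ in (b) and (c). So (A3) holds by dominated convergence.

The densities in (a) and (b) are self-decomposable (see Steutel and van Harn (2004)). The density in (c) is not when $b$ is large. Indeed, after rescaling by $b$ it converges to a nondegenerate law with an atom, whereas self-decomposability is preserved under weak limits and excludes such laws. For this error density, a scale error in either direction has logarithmic worst-case cost.

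(d) *Normal and Laplace densities.* If $g$ is standard normal and the true variance is $1+\delta$, then $\mu_\delta=\mu*N(0,\delta)$. So $D(\delta)\asymp\sqrt\delta$, in contrast with theorem 2. For the Laplace density, lemma 2 gives $D(\delta)=O(\delta^{1/3})$ in both directions.

## 5 Consequences

The following rules concern the large-sample limit of the NPMLE for compactly supported signals.

- With normal errors, or errors satisfying (A1)–(A3), overstating the scale has logarithmic worst-case cost. Smoothing the fitted distribution on a bounded interval does not restore a power rate for the density.
- For the normal density and the self-decomposable members of the class, one should use the lower end of the plausible range of scales. The cost is then polynomial in the width of that range.
- For the other members of the class, neither end of the range is safe.
- If $|\psi_g|$ has a polynomial lower bound, every misspecification with Kullback–Leibler divergence $O(\delta^2)$ costs at most a power of $\delta$.

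## 6 Proofs

**Proof of lemma 1:**
The subprobability measures form a compact metrizable space under vague convergence. The map $\nu\mapsto(\nu*g)(y)$ is continuous on it and bounded by $\sup g$. By Fatou's lemma the functional is upper semicontinuous, and it is finite at the point mass at $0$. So a maximizer exists, and it clearly has mass one. It is unique by strict concavity of the logarithm and because $\psi_g$ has no zeros.

Wald's theorem (van der Vaart (1998), theorem 5.14) gives $\hat\mu_n\to\mu_\delta$ in probability. The risk converges because $d$ is bounded.

The last assertion is the gradient condition of Lindsay (1983). For $0<t\le1/2$, optimality gives
$$t^{-1}\int h\log\big(1-t+t\,g(\cdot-x)/p\big)\le0 .$$
Fatou's lemma yields $u(x)\ge0$ as $t\downarrow0$. Finally $\int u\,d\mu_\delta=0$ by Fubini's theorem. ∎

**Proof of lemma 2:**
For $\mu\in\mathcal P_A$, every probability measure $\nu$ and $T\ge1$, we claim
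$$d(\nu,\mu)\le C\Big(\frac1T+\sup_{|t|\le T}|\psi_\nu(t)-\psi_\mu(t)|\Big). \tag{6.1}$$
Let $\eta(x)=(1-\mathrm{dist}(x,[-A,A]))_+$. For $\varphi$ as in the definition of $d$,
$$\Big|\int\varphi\,d(\nu-\mu)\Big|\le\Big|\int\varphi\eta\,d(\nu-\mu)\Big|+\Big|\int\eta\,d(\nu-\mu)\Big|.$$
Both $\varphi\eta$ and $\eta$ are 2-Lipschitz and supported in $[-A-1,A+1]$, so their Fourier transforms have $L_1$ norm at most $C$. Convolve them with a density whose Fourier transform is supported in $[-T,T]$ and whose first absolute moment is at most $C/T$. This changes them uniformly by at most $C/T$, and Fourier inversion gives (6.1).

By optimality, $\mathrm{KL}(h\|p)\le\mathrm{KL}(h\|\mu*g)\le\mathrm{KL}(g_\delta\|g)$. Pinsker's inequality gives $\|p-\mu*g\|_{L_1}\le C\delta$. Hence $|\psi_{\mu_\delta}-\psi_\mu|\le C\delta/|\psi_g|$, and (6.1) applies. ∎

The proof of theorem 1 uses a classical estimate for boundary values (compare Hörmander (1983), theorem 3.1.11).

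**Lemma 4** *Let $F$ be holomorphic in $|\mathrm{Im}\,z|<a$ with $|F(x+iv)|\le B(x)(a-|v|)^{-k}$, where $k$ is a positive integer. Let $\varphi$ be smooth, and suppose that all products $F^{(l)}(x+iv)\varphi^{(j)}(x)$ are $O(x^{-2})$ uniformly in closed substrips. Then*
$$\sup_{|v|<a}\Big|\int F(x+iv)\varphi(x)\,dx\Big|\le C_{a,k}\int B\sum_{j\le k+1}|\varphi^{(j)}|.$$

**Proof of lemma 4:**
Call the integral $I(v)$. Integration by parts gives $|I^{(j)}(v)|\le(a-|v|)^{-k}\int B|\varphi^{(j)}|$. Apply Taylor's formula at $0$ with remainder $\int_0^v(v-s)^kI^{(k+1)}(s)\,ds/k!$, and use $|v-s|\le a-|s|$. ∎

**Proof of theorem 1:**
By (A1) and Cauchy's estimates, $|g^{(j)}|\le C_jg$. In particular $g(y-x)\le e^{C|x|}g(y)$, so translations act strongly continuously on $\mathcal H$. By (B1), $\mathrm{KL}(g_\delta\|g)\le\|g_\delta-g\|_{\mathcal H}^2\le C\delta^2$. By (A2), $1/|\psi_g(t)|\le Ce^{a|t|}$. Lemma 2 with $T=\log(1/\delta)/(2a)$ therefore gives
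$$\sup_{\mu\in\mathcal P_A}d(\mu_\delta,\mu)\le C/\log(1/\delta). \tag{6.2}$$

*Part (a).* Suppose the claim fails. Then there are sequences $\delta\to0$ and $\mu'\to\mu$, with $\mu'$ supported in $S$, such that $\nu=\mu'_\delta$ has at least $N$ support points in $[-R,R]$, where $N/\log(1/\delta)\to\infty$. We suppress the index of the sequences and put
$$h=\mu'*g_\delta,\qquad p=\nu*g,\qquad w=1-h/p,\qquad\chi^2=\int pw^2 .$$
By (6.2), $\nu$ gives mass at least $1/2$ to a fixed compact interval. Hence $p\ge cg$. We will bound one integral of $p-h$ from below and from above, and the two bounds will be incompatible.

*Step 1: $u$ is negligible on compact sets.* We have $u=g*w$. Lemma 1 gives $g*|w|\le2$, and (A1) gives
$$|u(x+iv)|\le C(a-|v|)^{-\gamma}(g*|w|)(x). \tag{6.3}$$
Thus $u$ is holomorphic and uniformly bounded in $|\mathrm{Im}\,z|<a/2$, and each derivative of $u$ is uniformly bounded on $\mathbb R$.

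The function $u$ has at least $N$ zeros in $[-R,R]$. Map this strip conformally onto the unit disc and divide by the corresponding Blaschke factors. On any compact subset of the strip, each factor has modulus at most a fixed number below one, so $|u|\le Ce^{-cN}$ there. By Cauchy's estimates,
$$\sup_{|x|\le R'}|u^{(j)}(x)|=O(\delta^b)\qquad\text{for all fixed }R',\,j,\,b. \tag{6.4}$$

*Step 2: $\chi=o(\delta)$.* Since $h\in\mathcal H$ and $p\ge cg$, $\chi$ is finite. We have $\int hw=-\chi^2$ and $\int(\mu'*g)w=\int u\,d\mu'\ge0$. Therefore
$$\frac{\chi^2}{\delta^2}\le-\int\Big(\mu'*\frac{g_\delta-g}{\delta}\Big)\frac w\delta . \tag{6.5}$$
The function in parentheses converges in $\mathcal H$ to $\mu*\dot g$. Since $\int gw^2\le C\chi^2$, the Cauchy–Schwarz inequality gives $\chi=O(\delta)$. So $w/\delta$ is bounded in $L_2(g)$. By (6.4), every weak limit point $w_0$ satisfies $g*w_0=0$.

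For holomorphic $F$ and $0<r\le1$ put, where this is defined,
$$\mathcal E_rF(x)=\int F(x+irv)\,\tau(dv),\qquad\mathcal E=\mathcal E_1 .$$
For the functions used below, a contour shift shows that $\mathcal E_r$ multiplies $\psi_F(t)$ by $\int e^{rtv}\tau(dv)$.

If $F$ is a normal density, (A2) gives $F=g*G$ with $G=\mathcal EF+\kappa*F$, and $|G|*g\le Cg$. Fubini's theorem yields $\int Fw_0=\int G\,(g*w_0)=0$. This holds for all normal densities $F$, so $w_0=0$. Hence $w/\delta\to0$ weakly, and (6.5) gives $\chi=o(\delta)$. In particular,
$$\int|p-h|=o(\delta),\qquad\sup_{|x|\le R'}(g*|w|)(x)=o(\delta)\quad\text{for every fixed }R'. \tag{6.6}$$

*Step 3: a test function that detects the misfit.* Take $q$ as in (2.2), supported in $[-R_0,R_0]$. Let $\epsilon_0\in(0,1]$ be smaller than the distance between $S$ and the support of $q$. Let $K_m(x)=c_m(\sin x/x)^{2m}$ be normalized to a density. Then $c_m\le Cm$, $\psi_{K_m}$ is supported in $[-2m,2m]$, and $\psi_{K_m}\to1$ pointwise. Choose $m=\lceil C_1\log(1/\delta)\rceil$, with $C_1\ge1$ so large that
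$$\int_{|x|\ge\epsilon_0}K_m\le\delta^2 . \tag{6.7}$$
Put $q_m=q*K_m$ and $Q=\mathcal Eq_m+\kappa*q_m$. By (A2), $Q*g=q_m\ge0$, so $\int Qp=\int q_m\,d\nu\ge0$. Moreover,
$$\int Qh=\int q_m\,d\mu'+\frac1{2\pi}\int\psi_q(-t)\psi_{K_m}(t)\psi_{\mu'}(t)\Big(\frac{\psi_{g_\delta}(t)}{\psi_g(t)}-1\Big)dt .$$
The first term is $O(\delta^2)$ by (6.7). By (B1), (B2) and dominated convergence, the second is $\delta(\Lambda_\mu(q)+o(1))$. Since $\Lambda_\mu(q)<0$,
$$\int Q\,(p-h)\ge c\delta . \tag{6.8}$$

*Step 4: the same integral is $o(\delta)$.* The function $\kappa*q_m$ is uniformly bounded, so it contributes $o(\delta)$ by (6.6). What remains is $\int Fw$, where $F=(\mathcal Eq_m)\,p$. By (A1),
$$|F(x+iv)|\le CB(x)(a-|v|)^{-\gamma},\qquad B(x)=\sup_{|v|\le2a}|q_m(x+iv)| .$$
Use $|\sin z/z|\le e^{|\mathrm{Im}\,z|}\min(1,1/|z|)$ and put $R_1=R_0+e^{2a+1}$. This gives
$$\sup B\le Cme^{4am}\le\delta^{-C},\qquad\int_{|x|>R_1}B\le Ce^{-2m}\le C\delta^2. \tag{6.9}$$

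For fixed $\delta$, both $\psi_g$ and $\psi_F$ are $O(e^{-2a|t|/3})$. Fourier inversion and (A2) therefore show that, pointwise as $r\uparrow1$,
$$g*\mathcal E_rF\to F-g*\kappa*F .$$
Lemma 4 with $\varphi=g(y-\cdot)$ gives $|g*\mathcal E_rF|\le C\,B*g$. Also $\int(B*g)|w|\le2\int B<\infty$. By dominated convergence and Fubini's theorem,
$$\int Fw=\lim_{r\uparrow1}\int(\mathcal E_rF)\,u+\int(\mathcal Eq_m)\,p\,(\kappa*u). \tag{6.10}$$

By lemma 4, the first term has modulus at most $C\int B\sum_{j\le\gamma+1}|u^{(j)}|$. Splitting the integral at $|x|=R_1$ and using (6.4) and (6.9), we see that this is $O(\delta^2)$.

For the second term put $F_1=p\,(\kappa*u)$. From (A1), (6.3) and $|\kappa|*g\le Cg$ we get
$$|F_1(x+iv)|\le C(a-|v|)^{-2\gamma}(g*|w|)(x).$$
A contour shift gives $\int(\mathcal E_rq_m)F_1=\int q_m\,\mathcal E_rF_1$ for $r<1$. Applying lemma 4 and letting $r\uparrow1$, we bound the second term by
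$$C\int(g*|w|)\sum_{j\le2\gamma+1}|q^{(j)}*K_m| .$$
The region $|x|\le R_0+1$ contributes $o(\delta)$ by (6.6). Its complement contributes $O(\delta^2)$ by (6.7) and $g*|w|\le2$.

Hence $\int Q(p-h)=o(\delta)$. This contradicts (6.8) and proves (a).

*Part (b).* Let $\mu\in\mathcal P_A$. There are $c_0\in(0,1)$ and a set of Lebesgue measure at least $c_0$ on which $\mu$ dominates $c_0$ times Lebesgue measure. Suppose $\nu$ has at most $N\ge1$ support points in $[-A-1,A+1]$. Take $t=c_0/(4N)$ and $\varphi=\min(t,\mathrm{dist}(\cdot,\mathrm{supp}\,\nu))$. Then
$$d(\nu,\mu)\ge\int\varphi\,d\mu\ge c_0t(c_0-2Nt)=\frac{c_0^3}{8N}. \tag{6.11}$$
Combine this with (a), (6.2) and lemma 1. ∎

**Proof of theorem 2:**
Let $\phi$ be the standard normal density. Put $\nu=\mu_\delta$ and $\Delta=\mathrm{KL}(h\|p)$. With $Z$ standard normal and independent of $X$, define
$$\zeta=X+i\sqrt\delta Z,\qquad L(q)=E\,q(\zeta),\qquad m_j=L(x^j).$$
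We write $\mu(q)=\int q\,d\mu$. For a polynomial $q$, let $|q|_1$ be the sum of the moduli of its coefficients.

*Step 1: moments.* A Gaussian integral gives $E\phi(y-\zeta)=h(y)$. The monic Hermite polynomials $H_j(y)=E(y+iZ)^j$ satisfy
$$|H_j(y)|\le(|y|+\sqrt j)^j,\qquad\int H_jh=m_j,\qquad\int H_jp=\nu(x^j).$$

Since $|\phi(y-z)|=\phi(y-\mathrm{Re}\,z)e^{(\mathrm{Im}\,z)^2/2}$, lemma 1 shows that $u$ is entire and $|u(z)|\le2e^{|z|^2/2}$. At a support point $x$ of $\nu$ we have $u(x)=u'(x)=0$. So $\phi(\cdot-x)h/p$ is a density with mean $x$, and the $\nu$-mixture of these densities is $h$. Jensen's inequality gives $\nu(x^{2j})\le\int y^{2j}h\le(Cj)^j$. Hence $\int H_j^2(h+p)\le(Cj)^j$. The Cauchy–Schwarz inequality and $\int(\sqrt h-\sqrt p)^2\le\Delta$ yield
$$|\nu(x^j)-m_j|\le(C\sqrt j)^j\sqrt\Delta,\qquad j\ge1. \tag{6.12}$$
The binomial expansion of $\zeta^j$, in which odd powers of $Z$ have mean zero, gives
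$$|L(q)-\mu(q)|\le\delta\,\big(C(1+\sqrt{\delta j})\big)^j|q|_1\qquad\text{if }\deg q\le j. \tag{6.13}$$

*Step 2: the lower bound.* We prove a uniform statement, which is needed again for theorem 3.

> (∗) Fix $A,R,b,\epsilon_0>0$. Suppose $\mu\in\mathcal P_A$ gives mass at least $\delta^b$ to $[x_0-\delta,x_0+\delta]$, where $|x_0|\le A$, and all its remaining mass lies at distance at least $\epsilon_0$ from $x_0$. Then, for small $\delta$, $\mu_\delta$ has at most $C\log(1/\delta)$ support points in $[-R,R]$, uniformly in such $\mu$.

Take $m=\lceil C_1\log(1/\delta)\rceil$ and the nonnegative polynomial
$$q(x)=(x-x_0)^2\Big(1-\frac{(x-x_0)^2}{4A^2}\Big)^{2m}.$$
Put $\xi=x-x_0+i\sqrt\delta Z$, and note that $m\delta\to0$.

If $\epsilon_0\le|x-x_0|\le2A$, the $L_{4m}$ norm of $1-\xi^2/(4A^2)$ is at most $1-\epsilon_0^2/(8A^2)$ for small $\delta$. So $E|q(x_0+\xi)|\le Ce^{-cm}$. If $|x-x_0|\le\delta$, we use $|q(x_0+\xi)-\xi^2|\le m|\xi|^4e^{m|\xi|^2}$ and obtain
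$$Eq(x_0+\xi)\le\delta^2-\delta+Cm\delta^2\le-\delta/2 .$$
For large $C_1$ it follows that $L(q)\le-\delta^{b+1}/4$. But $\nu(q)\ge0$, $\deg q=4m+2$ and $|q|_1\le C^m$. So (6.12) gives
$$\Delta\ge c^mm^{-4m}. \tag{6.14}$$

Suppose $\nu$ has $N=5m$ support points $x_1,\dots,x_N$ in $[-R,R]$. Then $u(z)/\prod_l(z-x_l)^2$ is entire. For $|z|\ge\sqrt N\ge2R$ the denominator has modulus at least $(N/4)^N$. Using the maximum principle inside this circle, we get for all $z$
$$|u(z)|\le2(4\sqrt e/N)^N(R+|z|)^{2N}e^{|z|^2/2}.$$
By Fubini's theorem, and since $\delta N\le1$,
$$\Delta\le\int\frac{h^2}p-1=-E\,u(\zeta)\le(C/N)^N .$$
For small $\delta$ this contradicts (6.14), which proves (∗). A fixed $\mu$ with an isolated atom satisfies the hypothesis of (∗), so (6.11) gives the lower bound of the theorem.

*Step 3: a good competitor.* Let $\mu\in\mathcal P_A$ be arbitrary, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. Put $M=\lfloor c_1\log(1/\delta)\rfloor$, where $c_1\in(0,1]$ is chosen at the end. The constants $C$ below depend only on $A$.

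Let $P_j$ be the monic orthogonal polynomials of $\mu$, whose zeros lie in $[-A,A]$. If $\mu$ has finite support, the sequence ends with a polynomial of norm zero. Put $C_0=100A^2$. Let $N$ be the first index in $\{1,\dots,M\}$ with
$$\|P_N\|^2\le\delta C_0^N, \tag{6.15}$$
and let $N=M$ if there is none.

We have $\|P_j'\|\le j(2A)^{j-1}$. Expanding a polynomial $r$ of degree less than $N$ in the $P_j$ therefore gives
$$\delta\|r'\|^2\le\|r\|^2\sum_{j\ge1}j^2(2A)^{2j-2}C_0^{-j}\le\tfrac14\|r\|^2. \tag{6.16}$$

The operator $Vs(x)=Es(x+i\sqrt\delta Z)$ preserves the degree of a polynomial, and $L(s)=\mu(Vs)$. It satisfies
$$V(s_1s_2)=\sum_{j\ge0}\frac{(-\delta)^j}{j!}(Vs_1)^{(j)}(Vs_2)^{(j)},$$
as one checks on exponentials. In particular $V(xs)=xVs-\delta(Vs)'$. For real $s$ with $\deg s<N$ and $r=Vs$, iterating (6.16) yields
$$L(s^2)\ge(2-e^{1/4})\|r\|^2,\qquad|L(xs^2)|\le e^{1/4}(A+\sqrt\delta)\|r\|^2 .$$
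So $L(s_1s_2)$ is an inner product on the polynomials of degree less than $N$. The symmetric operator defined by the form $L(xs_1s_2)$ has norm at most $4A$. Its spectral measure at the polynomial $1$ is the Gauss quadrature $\nu_*$ of $L$. This is a probability measure with $N$ atoms in $[-4A,4A]$ that agrees with $L$ on polynomials of degree at most $2N-1$.

Let $\Omega$ be the monic polynomial vanishing at these atoms. Since $P_N^2-\Omega^2$ has degree less than $2N$,
$$L(P_N^2)-L(\Omega^2)=\nu_*(P_N^2)\ge0 .$$
With (6.13) this gives $\mu(\Omega^2)\le\|P_N\|^2+\delta C^N$.

For $j\ge2N$ let $S_j$ be the quotient of $x^j$ on division by $\Omega^2$. Its coefficients are complete symmetric polynomials in the atoms, so $|S_j|_1\le C^j$. By (6.13),
$$|m_j-\nu_*(x^j)|=|L(\Omega^2S_j)|\le(\|P_N\|^2+\delta)\big(C(1+\sqrt{\delta j})\big)^j .$$
Now use the expansion
$$h-\nu_**\phi=\phi\sum_{j\ge2N}\big(m_j-\nu_*(x^j)\big)H_j/j!,$$
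together with $\nu_**\phi\ge c\,\phi\,e^{-4A|y|}$ and $\int H_j^2\phi\,e^{4A|y|}\le(Cj)^j$. By optimality, $\Delta\le\int(h-\nu_**\phi)^2/(\nu_**\phi)$. Minkowski's inequality then gives, for small $\delta$,
$$\sqrt\Delta\le(\|P_N\|^2+\delta)\sum_{j\ge2N}\big(C(j^{-1/2}+\sqrt\delta)\big)^j\le(\|P_N\|^2+\delta)\Big(\frac CN\Big)^N. \tag{6.17}$$

*Step 4: the upper bound.* Put $J=N$ if (6.15) holds, and $J=\lfloor M/2\rfloor$ otherwise. For $j\le2J$, (6.12) and (6.17) bound $|\nu(x^j)-m_j|$ by $\delta C^N$ in the first case. In the second case they bound it by $(C/\sqrt M)^M$, which is at most $\delta$ for small $\delta$. With (6.13), in both cases
$$|\nu(q)-\mu(q)|\le\delta C^M|q|_1\qquad\text{if }\deg q\le2J. \tag{6.18}$$
In particular $\nu(P_J^2)\le\|P_J\|^2+\delta C^M$.

Let $|t|\le T=M/(20A)$, and let $U_t$ interpolate $e^{itx}$ at the zeros of $P_J$. Divided differences of $e^{itx}$ of order $j$ at real points have modulus at most $T^j/j!$. Newton's formula therefore gives
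$$|U_t|_1\le e^{2AT},\qquad|e^{itx}-U_t(x)|\le\frac{T^J}{J!}|P_J(x)|\quad(x\in\mathbb R).$$
By (6.18) and $T^J/J!\le e^T$,
$$|\psi_\nu(t)-\psi_\mu(t)|\le\sqrt\delta\,C^M+2\frac{T^J}{J!}\|P_J\| .$$
In the first case the last term is at most $\sqrt\delta\,C^M$ by (6.15). In the second it is at most $2(2eAT/J)^J\le2(2/3)^{\lfloor M/2\rfloor}$. Choose $c_1$ so small that $C^M\le\delta^{-1/4}$. Then (6.1) gives $d(\nu,\mu)\le C/M$, uniformly over $\mathcal P_A$. ∎

**Proof of theorem 3:**
Under the conditions of theorem 1, put $f_0=f$. In the normal model, choose $x_0$ outside the support of $f$ and a smooth density $k$ supported in $[-1,1]$, and put
$$f_0=(1-\delta^{\beta+1})f+\delta^{\beta}k\big((\cdot-x_0)/\delta\big).$$
Then $f_0\to f$ in $W^\beta$. Let $N=\lceil C\log(1/\delta)\rceil$, with the constant from theorem 1(a) or from (∗) with $b=\beta+1$. Put $M=2N+1$.

Since $f$ is continuous, it is bounded away from zero on some interval $[x_1,x_1+l]$. Fix a nonzero $\eta\in C_c^\infty(0,1)$ with integral zero. For $\theta$ on the unit sphere of $\mathbb R^{M}$ define
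$$f_\theta(x)=f_0(x)+c\,M^{1/2-\beta}\sum_{j=0}^{M-1}\theta_j\,\eta\big(M(x-x_1)/l-j\big).$$
For small $c$ and $\delta$, these are densities within $\epsilon$ of $f$ in $W^\beta$. They satisfy $\|f_\theta-f_{-\theta}\|_{L_2}\asymp M^{-\beta}$, and they tend weakly to $f$, uniformly in $\theta$. By theorem 1(a) or (∗), each corresponding limit $\nu_\theta$ has at most $N$ support points in $[-R,R]$.

For fixed $\delta$, the map $\theta\mapsto\nu_\theta$ is weakly continuous. Indeed, $\nu_\theta$ is the unique minimizer of the nonnegative lower semicontinuous functional
$$\Psi_\theta(\nu)=\int(f_\theta*g_\delta)\log\frac{\sup g}{\nu*g}$$
on the compact set of subprobability measures. As $\theta'\to\theta$, the ratio $f_{\theta'}/f_\theta$ tends to one uniformly. So $\Psi_{\theta'}=(1+o(1))\Psi_\theta$ uniformly in $\nu$, and every limit point of $\nu_{\theta'}$ minimizes $\Psi_\theta$.

Apply the Borsuk–Ulam theorem to
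$$\theta\mapsto\Big(\int x^j(R^2-x^2)_+\,d\nu_\theta(x)\Big)_{0\le j<2N}\in\mathbb R^{2N}.$$
It gives a $\theta$ with the same image as $-\theta$. The signed measure $(R^2-x^2)_+(\nu_\theta-\nu_{-\theta})$ is supported on at most $2N$ points, and its moments of orders $0,\dots,2N-1$ vanish. It is therefore zero. Take $f_\pm=f_{\pm\theta}$. ∎

**Proof of lemma 3:**
Let $\lambda$ be a Lévy exponent with Lévy measure $\Pi$, and let $q$ vanish near the support of $\mu$. The Lévy–Khintchine formula gives $\Lambda_\mu(q)=\int q\,d(\mu*\Pi)$. This proves (a).

If $\Pi\ne0$, then $\mu*\Pi$ has mass to the right or to the left of the support of $\mu$. Applying the same formula to $-\lambda$ proves (c).

For (b), let $\Lambda_0$ be the functional in (2.2) for the point mass at $0$. Suppose $\Lambda_0(q)<0$ for some nonnegative $q\in C_c^\infty(\mathbb R\setminus\{0\})$. By continuity under translation, every $\mu$ supported close enough to $0$ is exposed, and so are its translates. It remains to show that $\lambda$ is a Lévy exponent if there is no such $q$.

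Let $q\in C_c^\infty(\mathbb R)$ be nonnegative with $q(0)=0$. Let $q_\epsilon(x)=q(x)\eta(x/\epsilon)$, where $\eta\in C_c^\infty$ satisfies $0\le\eta\le1$ and equals one near $0$. Since $q$ has a double zero at $0$, we have $\int(1+|t|)|\psi_{q_\epsilon}|=O(\epsilon)$. Hence
$$\Lambda_0(q)=\lim_{\epsilon\downarrow0}\Lambda_0(q-q_\epsilon)\ge0 .$$
By truncation this extends to nonnegative Schwartz functions vanishing at $0$. Taking $q=|\psi_\varphi|^2$, with $\varphi\in C_c^\infty$ and $\int\varphi=0$, gives
$$\iint\lambda(s-t)\varphi(s)\overline{\varphi(t)}\,ds\,dt\ge0 .$$
So $\lambda$ is conditionally positive definite. By Schoenberg's theorem (Berg and Forst (1975), §7), it is a Lévy exponent. ∎

**Proof of theorem 4:**
By (A3), $|\log\psi_g(st)-\log\psi_g(t)|\le C|s-1||t|$. So the families $g^{(1\pm\delta)}$ satisfy (B1) and (B2), with directions $\pm\lambda_0$, where $\lambda_0(t)=t\psi_g'(t)/\psi_g(t)$.

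We recall why $g$ is self-decomposable exactly when $\lambda_0$ is a Lévy exponent. If $\lambda_0$ is one, then for $s>1$
$$\frac{\psi_g(st)}{\psi_g(t)}=\exp\int_1^s\lambda_0(rt)\,\frac{dr}r$$
is a characteristic function. Conversely, if $g$ is self-decomposable, then $\lambda_0=\lim_{\delta\downarrow0}(\psi_{\rho_{1+\delta}}-1)/\delta$ is a continuous limit of compound Poisson exponents.

*Part (a).* If $-\lambda_0$ were a Lévy exponent, then $\lambda_0\ge0$. So $\psi_g$ would be nondecreasing on $(0,\infty)$, contradicting the Riemann–Lebesgue lemma. The order of $D(\delta)$ now follows from lemma 3(b), theorem 1 and (6.2).

If $g$ is self-decomposable, $\lambda_0$ is a real Lévy exponent that grows at most linearly and is not identically zero. Its Lévy measure is therefore nonzero, and lemma 3(c) and theorem 1 apply.

*Part (b).* If $g$ is not self-decomposable, use lemma 3(b), theorem 1 and (6.2).

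Otherwise put $\rho=\rho_{1+\delta}$. Then $h=(\mu*\rho)*g$, so $\mu_\delta=\mu*\rho$. We have $|1-\psi_\rho(t)|\le C\delta|t|$ for $|t|\le1/\delta$. The truncation inequality for characteristic functions gives $\rho(|x|>r)\le C\delta/r$ for $r\ge2\delta$. Therefore
$$d(\mu*\rho,\mu)\le\int\min(|x|,2)\,d\rho(x)\le C\delta\log(1/\delta).\qquad∎$$
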